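\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{condition}[theorem]{Condition}
\numberwithin{equation}{section}

\title{A sharp convergence criterion for the Deep Galerkin Method\\ for quasilinear parabolic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Deep Galerkin Method (DGM) trains a neural network by penalizing, in $L^2$, its errors in the equation, the boundary condition and the initial condition. For quasilinear parabolic equations, a theorem of Sirignano and Spiliopoulos states that networks which are bounded in $L^2$, and whose objective tends to zero, converge to the solution in $L^\rho$ for $\rho<2$. We give a sharp criterion for such convergence. Suppose that the flux is linear in the gradient $p$ up to a relative error $\omega(|p|)$. If $\int_1^\infty\omega(s)^2\,ds/s<\infty$, we prove convergence in $L^{2+2/(d+1)}$, where $d$ is the space dimension, with no a priori bound on the networks and with inhomogeneous boundary data. For nondegenerate equations with a classical solution, the error is at most a constant times the square root of the objective. The exponent and the rate are both optimal. If the integral diverges, then convergence fails for some smooth, uniformly parabolic equation in the class, on every smooth domain and in every dimension. In particular, the original theorem needs an additional hypothesis, even for uniformly bounded networks.
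\end{abstract}

\section{The Deep Galerkin objective and quasilinear PDEs}

The Deep Galerkin Method of Sirignano and Spiliopoulos \cite{SS}, like the method of physics-informed neural networks \cite{RPK}, replaces a partial differential equation by a least squares problem. All terms of the objective are $L^2$ norms, so they can be estimated from random samples in any dimension. The value of the objective is what one observes during training. The basic question about the method is therefore whether a small objective forces a small error.

The difficulty lies at the boundary. Standard energy estimates need the boundary error to be small in a fractional Sobolev space, and the maximum principle needs it to be small uniformly. The objective only makes it small in $L^2$. For linear equations with regular coefficients, duality closes this gap. When the flux is nonlinear in the gradient, rapid oscillations on the boundary can produce a nonzero mean in the interior. We determine how much nonlinearity the $L^2$ penalty can tolerate.

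Section \ref{S:Overview} summarizes the results and Section \ref{S:Literature} discusses earlier work. The assumptions and theorems are stated in Section \ref{S:Theorems}, and Section \ref{S:Conclusion} concludes. All proofs are given in Appendix \ref{S:Proofs}.

\subsection{When a Small Objective Forces a Small Error}\label{S:Overview}

Let $\Omega\subset\R^d$, $d\ge1$, be bounded and open. Write $\Omega_T=(0,T]\times\Omega$ and $\partial\Omega_T=(0,T]\times\partial\Omega$. We study
\begin{equation}\label{PDE}
\begin{aligned}
\G[u]:=\partial_tu-\dv\alpha(t,x,u,\nabla u)+\gamma(t,x,u,\nabla u)&=0&&\text{in }\Omega_T,\\
u(0,\cdot)&=u_0&&\text{in }\Omega,\\
u&=g&&\text{on }\partial\Omega_T,
\end{aligned}
\end{equation}
with the objective
\[
J(f)=\norm{\G[f]}_{L^2(\Omega_T)}^2+\norm{f-g}_{L^2(\partial\Omega_T)}^2+\norm{f(0,\cdot)-u_0}_{L^2(\Omega)}^2 .
\]
Let $\mathfrak C^n$ be the set of networks on $\R^{1+d}$ with one hidden layer of $n$ units and a fixed bounded, nonconstant $C^2$ activation function.

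Theorem 7.3 of \cite{SS} concerns coercive, strictly monotone fluxes $\alpha$ of linear growth, with $g=0$. It states that if $f^n\in\mathfrak C^n$ is bounded in $L^2(\Omega_T)$ and $J(f^n)\to0$, then $f^n\to u$ in $L^\rho(\Omega_T)$ for every $\rho<2$. We classify these fluxes by their behavior at large gradients,
\[
|\alpha(t,x,z,p)-A(t,x,z)p|\le\omega(|p|)\,|p|+\text{lower order terms}.
\]
A constant $\omega$ is always possible. The deciding condition turns out to be the square Dini condition
\begin{equation}\label{Dini}
\int_1^\infty\omega(s)^2\,\frac{ds}{s}<\infty .
\end{equation}
Set
\[
\rho_*=2+\frac{2}{d+1}.
\]
We prove three results.
\begin{enumerate}
\item If \eqref{Dini} holds, every sequence with $J(f^n)\to0$ is precompact in $L^{\rho_*}(\Omega_T)$ and all its limit points solve \eqref{PDE}. No bound on $f^n$ is assumed, and $g$ need not vanish (Theorem \ref{T:Conv}).
\item If in addition the equation is regular and nondegenerate and has a classical solution, then $\norm{f-u}_{L^{\rho_*}(\Omega_T)}\le C\sqrt{J(f)}$, with $C$ independent of $f$ (Theorem \ref{T:Rate}). Neither $\rho_*$ nor the square root can be improved.
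\item If \eqref{Dini} fails, there are an equation in the class and networks, bounded in $L^{\rho_*}(\Omega_T)$, with $J(f^n)\to0$, which stay away from the solution in $L^1(\Omega_T)$ (Theorem \ref{T:Fail}). This example satisfies the hypotheses of \cite[Theorem 7.3]{SS}, so the $L^\rho$ convergence stated there does not hold in general.
\end{enumerate}

The square in \eqref{Dini} has a simple informal explanation. A boundary oscillation of amplitude $a_k$ and time frequency $4^k$ creates a layer of width $2^{-k}$. Across this layer the nonlinearity can shift the mean of the solution by about $a_k\omega(2^k)$. The shifts from different layers add up, while the objective charges only $\sum_ka_k^2$. A fixed total shift can be obtained at arbitrarily small cost exactly when $\sum_k\omega(2^k)^2=\infty$.

\subsection{Relevant Literature}\label{S:Literature}

For linear equations the $L^2$ boundary penalty is well understood. In elliptic problems it controls the error in $H^{1/2}$ and in no higher Sobolev space \cite{MZ}. Zeinhofer, Masri and Mardal \cite{ZMM} prove estimates with network-independent constants for many linear problems, including parabolic ones, by duality and interpolation. Mishra and Molinaro \cite{MM} treat semilinear parabolic equations, with a constant that depends on the network.

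Other results change the objective or the networks. Bonito, DeVore, Petrova and Siegel \cite{BDPS} measure the boundary error in a trace norm, and so do Choi, Ko and Kwon \cite{CKK} for the $p$-Laplace equation. Sirignano, Spiliopoulos and Cohen \cite{SSC} prove convergence of gradient descent for semilinear elliptic equations, using networks that satisfy the boundary condition exactly. Wang, Li, He and Wang \cite{WLHW} show that $L^2$ objectives can be unstable for high-dimensional Hamilton--Jacobi--Bellman equations. The failure found here is of a different kind: it comes from the lateral boundary alone and occurs already for $d=1$. Apart from \cite{SS}, we know of no earlier convergence result for the unmodified objective, with no control of the derivatives of the networks, when the flux is nonlinear in the gradient.

Our proofs use several ideas from the theory of boundary value problems. Energy estimates weighted by the distance to the boundary are a classical tool for $L^2$ Dirichlet data; Chabrowski \cite{Ch} uses them for elliptic equations with flux $A(x,u)\nabla u$. For linear elliptic equations, harmonic measure can be singular \cite{CFK}, and Fabes, Jerison and Kenig \cite{FJK} found a sharp square Dini condition on the coefficients, near the boundary, that prevents this. Condition \eqref{Dini} is a nonlinear counterpart, with large gradients in place of small distances. Wolff \cite{Wolff} discovered that periodic boundary data can shift the mean of a $p$-harmonic function, and combined this with lacunary series to disprove Fatou's theorem for the $p$-Laplacian; see also \cite{ALV}. Our counterexample rests on the same phenomenon. The passage to the limit in Theorem \ref{T:Conv} is the usual monotonicity argument \cite{Lions,BM}.

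The new ingredients are a test function whose weight depends on the ratio of the error to the distance from the boundary, and a time shift argument that isolates each scale of a lacunary series. Together they make the necessary and the sufficient condition coincide.

\section{Neural Network Convergence Theorems}\label{S:Theorems}

We call $\omega:[0,\infty)\to(0,\infty)$ a \emph{modulus} if $\omega(s)$ is nonincreasing and $s\omega(s)$ is nondecreasing. Then $s\omega(s)$ is Lipschitz with constant $\omega(0)$. We write $\delta(x)=\operatorname{dist}(x,\partial\Omega)$ and use the operator norm for matrices.

\begin{condition}\label{C:Basic}
\leavevmode
\begin{itemize}
\item $\partial\Omega$ is $C^2$, $u_0\in L^2(\Omega)$ and $g\in C^{1,2}(\bar\Omega_T)$.
\item $\alpha$ and $\gamma$ are Lipschitz on compact subsets of $\bar\Omega_T\times\R\times\R^d$.
\item There are $\nu,\mu>0$ and nonnegative $\kappa\in L^2(\Omega_T)$, $\lambda\in L^{d+2}(\Omega_T)$ such that, at each $(t,x,z,p)\in\Omega_T\times\R\times\R^d$,
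\[
|\alpha|\le\mu(\kappa+|z|+|p|),\qquad|\gamma|\le\lambda|p|+\mu(\kappa+|z|),\qquad\alpha\cdot p\ge\nu|p|^2-\mu(\kappa^2+z^2).
\]
\item $(\alpha(t,x,z,p)-\alpha(t,x,z,p'))\cdot(p-p')>0$ for $(t,x)\in\Omega_T$, $z\in\R$ and $p\ne p'$.
\end{itemize}
\end{condition}

\begin{condition}\label{C:Omega}
There are a modulus $\omega$ and a matrix $A(t,x,z)$ such that
\[
|\alpha(t,x,z,p)-A(t,x,z)p|\le\omega(|p|)|p|+\mu(\kappa(t,x)+|z|).
\]
The matrix $A$ is uniformly positive definite, not necessarily symmetric. It is bounded and continuous on $\bar\Omega_T\times\R$, and so are its first derivatives in $(x,z)$.
\end{condition}

Condition \ref{C:Basic} is implied by \cite[Condition 7.2]{SS}. It implies Condition \ref{C:Omega} with $A=\mathrm{Id}$ and $\omega\equiv\mu+1$. Thus the only restriction that Theorem \ref{T:Conv} adds to the setting of \cite{SS} is \eqref{Dini}.

\subsection{Convergence to the PDE solution}

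A \emph{weak solution} of \eqref{PDE} is a function $u\in L^\infty(0,T;L^2(\Omega))$ with $u-g\in L^2(0,T;H^1_0(\Omega))$ such that, for all $\varphi\in C_c^\infty([0,T)\times\Omega)$,
\begin{equation}\label{Weak}
\iint_{\Omega_T}\big(-u\,\partial_t\varphi+\alpha(t,x,u,\nabla u)\cdot\nabla\varphi+\gamma(t,x,u,\nabla u)\varphi\big)=\int_\Omega u_0\,\varphi(0,\cdot).
\end{equation}

\begin{theorem}\label{T:Conv}
Assume Conditions \ref{C:Basic} and \ref{C:Omega}, with $\omega$ satisfying \eqref{Dini}. Let $f^n\in C^{1,2}(\bar\Omega_T)$ and $J(f^n)\to0$. Then every subsequence of $(f^n)$ has a further subsequence that converges to a weak solution of \eqref{PDE}, strongly in $L^{\rho_*}(\Omega_T)$ and strongly in $L^2(0,T;H^1(\Omega'))$ for every $\Omega'\Subset\Omega$. If the weak solution is unique, the whole sequence converges to it.
\end{theorem}

The theorem applies to smooth networks of any architecture. Uniqueness is a property of the equation alone, and we do not address it. The next theorem does not need it as a hypothesis.

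\subsection{An error bound in terms of $J(f)$}

\begin{theorem}\label{T:Rate}
Assume Conditions \ref{C:Basic} and \ref{C:Omega}, with $\kappa,\lambda$ bounded and $\omega$ any modulus. Suppose that the derivatives of $\alpha$ in $(x,z,p)$ up to order two are continuous on $\bar\Omega_T\times\R\times\R^d$, and that $D_p\alpha$ is positive definite at each point of this set. Let $u\in C^{1,2}(\bar\Omega_T)$ solve \eqref{PDE}. There is a constant $C$ such that every $f\in C^{1,2}(\bar\Omega_T)$ satisfies, with $L=\sup_{\Omega_T}|\nabla f|$,
\begin{multline}\label{Rate}
\norm{f-u}_{L^{\rho_*}(\Omega_T)}^2+\sup_{t\le T}\int_\Omega\delta\,|f-u|^2+\iint_{\Omega_T}\delta\,|\nabla(f-u)|^2\\
\le C\exp\Big(C\int_1^{1+L}\omega(s)^2\,\frac{ds}{s}\Big)J(f).
\end{multline}
In particular, under \eqref{Dini} the left side is at most $C'J(f)$, with $C'$ independent of $f$.
\end{theorem}

Without \eqref{Dini}, the right side of \eqref{Rate} is at most $C(1+L)^CJ(f)$. If $\omega(s)\to0$, it is at most $C_\eta(1+L)^\eta J(f)$ for every $\eta>0$.

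\subsection{Necessity of the square Dini condition}

\begin{theorem}\label{T:Fail}
Let $d\ge1$, let $\partial\Omega$ be $C^\infty$, and let $0<\epsilon\le\frac12$. Let $\omega$ be a modulus for which \eqref{Dini} fails. There is a $C^\infty$ flux $\alpha=\alpha(p)$ with
\[
|D\alpha(p)-\mathrm{Id}|\le\epsilon,\qquad|\alpha(p)-p|\le\omega(|p|)|p|,
\]
that has the following property. For $\gamma=0$, $u_0=0$ and $g=0$, in which case the unique weak solution is $u=0$, there are $f^n\in\mathfrak C^n$ such that:
\begin{enumerate}
\item[(a)] $\G[f^n]\to0$ and $f^n(0,\cdot)\to0$ uniformly, and $f^n\to0$ in $L^q(\partial\Omega_T)$ for every $q<\infty$. In particular, $J(f^n)\to0$.
\item[(b)] $(f^n)$ is bounded in $L^{\rho_*}(\Omega_T)$. If $\inf\omega>0$, it is bounded in $L^\infty(\Omega_T)$.
\item[(c)] $\liminf_n\norm{f^n-u}_{L^1(\Omega_T)}>0$.
\end{enumerate}
\end{theorem}

Hence, for a given modulus and a given smooth domain, the conclusion of Theorem \ref{T:Conv} holds for all equations satisfying Conditions \ref{C:Basic} and \ref{C:Omega} \emph{if and only if} \eqref{Dini} holds. The exponents in the positive results are also sharp.

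\begin{proposition}\label{P:Sharp}
Consider the heat equation with zero data and $\partial\Omega\in C^2$. For every $\rho>\rho_*$ there are networks with $J(f^n)\to0$ and $\norm{f^n}_{L^\rho(\Omega_T)}\to\infty$. For every $\theta>\frac12$ there are networks with $J(f^n)\to0$ and $\norm{f^n}_{L^1(\Omega_T)}/J(f^n)^\theta\to\infty$.
\end{proposition}

\begin{remark}
The proof in \cite{SS} compares $f^n$ with the solution $\hat f^n$ that has the same residual and initial value but zero boundary values. It then infers $f^n-\hat f^n\to0$ from the almost uniform convergence of the boundary values. This is the step that fails in Theorem \ref{T:Fail}. Our example does not concern the last assertion of \cite[Theorem 7.3]{SS}, which assumes equicontinuity, or the existence of networks with small objective \cite[Theorem 7.1]{SS}. Its networks are not exact minimizers of $J$.
\end{remark}

\begin{remark}
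In the setting of Theorem \ref{T:Rate} we have $J(f)\le C\norm{f-u}_{C^{1,2}}^2$ whenever $\norm{f-u}_{C^{1,2}}\le1$. Assume \eqref{Dini}, and let $e_n=\inf_{f\in\mathfrak C^n}\norm{f-u}_{C^{1,2}}<1$. Then any network with $J(f^n)\le\inf_{\mathfrak C^n}J+\eta_n^2$ satisfies $\norm{f^n-u}_{L^{\rho_*}(\Omega_T)}\le C(e_n+\eta_n)$. Approximation rates therefore pass to near minimizers, with no constraint on the weights.
\end{remark}

\begin{example}
A flux $A(t,x,u)\nabla u$, with $A$ as in Condition \ref{C:Omega}, satisfies that condition for every modulus. The flux $p+(1+|p|^2)^{-\theta}p$, $0<\theta\le\frac12$, has the modulus $(1+s^2)^{-\theta}$, which satisfies \eqref{Dini}. For the class with $\omega(s)=(\log(e+s))^{-\theta}$, $0\le\theta\le1$, convergence holds exactly when $\theta>\frac12$. So it is not enough that the flux be asymptotically linear.
\end{example}

\section{Conclusion}\label{S:Conclusion}

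For monotone quasilinear parabolic equations, the reliability of the DGM objective is decided by the behavior of the flux at large gradients. Under the square Dini condition, the objective alone forces convergence in the best possible Lebesgue space. Without it, convergence can fail, and no $L^q$ boundary penalty with $q<\infty$ restores it.

Our results concern the exact objective. They do not cover sampling error or the dynamics of training, and we have not tracked how the constants depend on $d$. We also do not know whether the exponential factor in \eqref{Rate} has the optimal order of growth when \eqref{Dini} fails.

\appendix
\section{Proofs}\label{S:Proofs}

The letters $C,c$ denote positive constants that may change from line to line. The only fact we use about networks is \cite[Theorem 3]{Hornik}: every function in $C^2(\R^{1+d})$ can be approximated in the $C^2$ norm, on any compact set, by elements of $\bigcup_n\mathfrak C^n$.

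\subsection{A weighted energy}

Fix $r_1\in(0,1]$ such that $\delta$ is $C^2$ on $\{x\in\bar\Omega:\delta\le2r_1\}$. For $0<r\le r_1$ let $\Omega^r=\{x\in\Omega:\delta<r\}$ and
\[
\phi=\delta-\frac{\delta^2}{4r}\ \text{ on }\Omega^r,\qquad\phi=\frac{3r}{4}\ \text{ on }\Omega\setminus\Omega^r .
\]
Then $\phi$ is Lipschitz and $\frac34\min(\delta,r)\le\phi\le\min(\delta,r)$. On $\Omega^r$,
\begin{equation}\label{phi}
\nabla\phi=\theta\nabla\delta,\qquad\nabla^2\phi=-\frac{\nabla\delta\otimes\nabla\delta}{2r}+\theta\nabla^2\delta,\qquad\theta=1-\frac{\delta}{2r}\in[\tfrac12,1].
\end{equation}
For an interval $I\subset[0,T]$ define
\[
\E_r(w;I)=\sup_{t\in I}\int_\Omega\phi w^2+\int_I\!\int_\Omega\phi|\nabla w|^2+\frac1r\int_I\!\int_{\Omega^r}w^2,
\]
and let $\E_r(w)=\E_r(w;[0,T])$. Put $\ell=2+4/d$, so that $\frac12+\frac1\ell+\frac1{d+2}=1$ and $2<\rho_*<\ell$.

\begin{lemma}\label{L:Embed}
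There is $C=C(\Omega,T)$ such that for all $r\le r_1$, all $I$ and all $w\in C^{1,2}(\bar\Omega_T)$,
\begin{align}
\norm{\phi^{1/2}w}_{L^\ell(I\times\Omega)}^2&\le C\,\E_r(w;I),\label{Emb1}\\
\iint_{\Omega_T}(\mathbf 1_{\Omega^r}+\phi)|w|^{\rho_*}&\le C\,\E_r(w)\norm{w}_{L^{\rho_*}(\Omega_T)}^{\rho_*-2},\label{Emb2}\\
\norm{w}_{L^{\rho_*}(\Omega_T)}^2&\le Cr^{-1}\E_r(w).\label{Emb3}
\end{align}
\end{lemma}

\begin{proof}
Let $X$ be a $C^1$ vector field on $\bar\Omega$ equal to $\nabla\delta$ on $\Omega^{r_1}$. For fixed $a\ge1$ and $k\ge2$, the identity $\int_\Omega\dv(\phi^a|w|^kX)=0$ and \eqref{phi} give
\begin{equation}\label{Hardy}
\int_{\Omega^r}\phi^{a-1}|w|^k\le C\int_\Omega\phi^a|w|^{k-1}(|\nabla w|+|w|).
\end{equation}
Let $Z=\phi^{1/2}|w|$ and $Y=\phi^{1/2}(|\nabla w|+|w|)$. Take $k=2+2/d$ and $a=k/2$, so that $2(k-1)=\ell$. By \eqref{Hardy}, $\int|\nabla Z^k|\le C\int Z^{k-1}Y$. H\"older's inequality and the embedding $W_0^{1,1}\subset L^{d/(d-1)}$ (with $L^\infty$ if $d=1$) yield
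\[
\int Z^\ell\le\norm{Z^k}_{L^{d/(d-1)}}\Big(\int Z^2\Big)^{1/d}\le C\Big(\int Z^\ell\Big)^{1/2}\Big(\int Y^2\Big)^{1/2}\Big(\int Z^2\Big)^{1/d}.
\]
Thus $\int Z^\ell\le C(\int Y^2)(\int Z^2)^{2/d}$, and integration over $I$ proves \eqref{Emb1}.

Next take $a=1$ and $k=\rho_*$ in \eqref{Hardy}. The left side of \eqref{Emb2} is at most $C\iint YZ|w|^{\rho_*-2}$. Apply H\"older's inequality with exponents $2,\ell,d+2$, and use \eqref{Emb1} and $(\rho_*-2)(d+2)=\rho_*$. This proves \eqref{Emb2}. Finally, $\mathbf 1_{\Omega^r}+\phi\ge3r/4$ gives \eqref{Emb3}.
\end{proof}

\subsection{The main estimate}

Both positive results follow from the next proposition. It compares a flux $F$ with one linear flux at small gradients and with another at large gradients.

\begin{proposition}\label{P:Main}
Let $0<\nu\le\Lambda$. Let $\bar\omega:[0,\infty)\to[0,1]$ be nonincreasing, with $\mathcal D=\int_1^\infty\bar\omega(s)^2ds/s<\infty$. Let $A_0(t,x,z)$ and $A_1(t,x,z)$ be matrices, continuous together with their first $x$-derivatives, such that $A_j\xi\cdot\xi\ge\nu|\xi|^2$ and $|A_j|,|\nabla_xA_j|\le\Lambda$.

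Let $w\in C^{1,2}(\bar\Omega_T)$, let $F$ be a continuous vector field on $\bar\Omega_T$ that is uniformly Lipschitz in $x$, and let $h,\bar\kappa\in L^2(\Omega_T)$ be nonnegative. With $q=\nabla w$ and $y=|w|+\bar\kappa$, suppose that almost everywhere
\begin{align}
|\partial_tw-\dv F|&\le h+\Lambda(|q|+y),\label{H1}\\
F\cdot q&\ge\nu|q|^2-\Lambda y^2,\label{H2}\\
|F-A_0(t,x,w)q|&\le\Lambda(|q|^2+y),\label{H3}\\
|F-A_1(t,x,w)q|&\le\Lambda(\bar\omega(|q|)|q|+y).\label{H4}
\end{align}
There are $C$ and $r_0\in(0,r_1]$, depending only on $\Omega,T,\nu,\Lambda$, such that for $r\le r_0$ and $I=[t_0,t_1]\subset[0,T]$,
\[
\E_r(w;I)\le Ce^{C\mathcal D}\Big(\int_\Omega\phi\,w(t_0,\cdot)^2+\int_I\!\int_{\partial\Omega}w^2+\int_I\!\int_\Omega\big(r\bar\kappa^2+\phi h|w|\big)\Big).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the test function.} Put $s_0=\nu/(2\Lambda)\le\frac12$ and $K=288\Lambda^2/\nu^2$. Define a nonincreasing function $\vartheta\le1$ by
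\[
\vartheta(s)=1\quad(s\le K^2),\qquad\vartheta(s)=\max\{\bar\omega(\sqrt s)^2,\,s^{-1/2}\}\quad(s>K^2).
\]
Let $m(s)=1$ for $s\le s_0/2$, and
\[
m(s)=\exp\Big(2K\int_{s_0/2}^s\vartheta(\sigma/2)\,\frac{d\sigma}{\sigma}\Big)\qquad(s>s_0/2).
\]
Then $m$ is Lipschitz, $0\le sm'\le2Km$, and $M:=\sup m\le Ce^{C\mathcal D}$. Set
\[
\psi(s)=\int_1^\infty\frac{m(s\sigma)}{\sigma^2}\,d\sigma,\qquad Q(s)=\int_0^s\sigma^2m'(\sigma)\,d\sigma .
\]
We have $1\le m\le\psi\le M$ and $s\psi'=\psi-m$. Hence $\psi$ is nondecreasing and $\psi(s)/s$ is nonincreasing.

For $s\ge s_0$, both $m(2s)/m(s)$ and $m(s)/m(s/2)$ are at least $e^{K\vartheta(s)}$, because $\vartheta(\sigma/2)\ge\vartheta(s)$ for $\sigma\le2s$. Therefore
\begin{gather*}
\psi(s)\ge\tfrac12m(2s)\ge\tfrac12e^{K\vartheta(s)}m(s),\\
Q(s)\ge\tfrac14s^2\big(m(s)-m(s/2)\big)\ge\tfrac14s^2\big(1-e^{-K\vartheta(s)}\big)m(s).
\end{gather*}
Using $e^a-1\ge a$, and $1-e^{-a}\ge a/2$ for $0\le a\le1$, we obtain
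\begin{equation}\label{Key}
\psi Q\ge\frac K8\,\vartheta s^2m^2\quad(s\ge s_0),\qquad\quad Q\ge\frac K8\,s^{3/2}m\quad(s>K^2).
\end{equation}

For $z\in\R$ and $\phi>0$ let
\[
\Psi(z,\phi)=z\,\phi\,\psi(|z|/\phi),\qquad P(z,\phi)=\int_0^z\Psi(z',\phi)\,dz' .
\]
With $m$ and $\psi$ evaluated at $|z|/\phi$, the properties above give
\begin{equation}\label{Psi}
\Psi_\phi=zm,\qquad\Psi_z=\phi(2\psi-m)\in[\phi\psi,2\phi\psi],\qquad\tfrac13\phi\psi z^2\le P\le\tfrac12\phi\psi z^2 .
\end{equation}
From now on $s=|w|/\phi$. Unless an argument is shown, $m,\psi,Q,\vartheta$ are evaluated at $s$, and $\Psi,P$ at $(w,\phi)$. The function $\Psi(w,\phi)$ is Lipschitz in $x$ and vanishes on $\partial\Omega$. Hence, for almost every $t$,
\begin{equation}\label{Identity}
\frac{d}{dt}\int_\Omega P+\int_\Omega\Psi_z\,F\cdot q+\int_{\Omega^r}wm\,F\cdot\nabla\phi=\int_\Omega(\partial_tw-\dv F)\Psi .
\end{equation}

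\emph{Step 2: the linear part of the flux.} Take a smooth $\chi$ with $\chi=0$ on $[0,s_0]$, $\chi=1$ on $[2s_0,\infty)$ and $0\le\chi'\le2/s_0$. Define
\[
B(t,x,z,\sigma)=(1-\chi(\sigma))A_0(t,x,z)+\chi(\sigma)A_1(t,x,z).
\]
On $[s_0,2s_0]$ we have $m'\ge Km/s_0$. So $\chi'm\le2m'/K$ almost everywhere, and
\begin{equation}\label{Mono}
\partial_\sigma(mB)\xi\cdot\xi\ge\Big(\nu-\frac{4\Lambda}K\Big)m'|\xi|^2\ge\frac\nu2m'|\xi|^2 .
\end{equation}
For fixed $t$, consider on $\Omega^r$ the $C^1$ vector field
\[
H=\int_0^{w}z\,m(|z|/\phi)\,B(t,x,z,|z|/\phi)^{\top}\nabla\phi\;dz .
\]
Differentiating in the upper limit, in the ratio $|z|/\phi$, and in the remaining occurrences of $x$, we find
\begin{align*}
\dv H={}&wm\,B(t,x,w,s)q\cdot\nabla\phi-\phi\int_0^s\sigma^2\,\partial_\sigma(mB)\nabla\phi\cdot\nabla\phi\;d\sigma\\
&+\int_0^wz\,m(|z|/\phi)\,\dv_x(B^\top\nabla\phi)\,dz .
\end{align*}
In the second term the partial derivative $\partial_\sigma$ is evaluated at $z=\sigma\phi\operatorname{sgn}w$. In the third, $\dv_x$ is taken with $z$ and $\sigma$ fixed.

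By \eqref{Mono} and $|\nabla\phi|\ge\frac12$, the second term, including its sign, is at most $-\frac\nu8\phi Q$. By \eqref{phi}, $\dv_x(B^\top\nabla\phi)\le-\frac{\nu}{2r}+C\le-\frac{\nu}{4r}$ if $r_0$ is small. Since $m(\sigma)\ge(\sigma/s)^{2K}m(s)$ for $\sigma\le s$, the third term is at most $-c_0r^{-1}mw^2$, where $c_0=\nu/(8+8K)$.

Moreover $0\le H\cdot\nabla\delta\le\Lambda Mw^2$. Apply the divergence theorem on $\{\varepsilon<\delta<r\}$. The outward flux through $\{\delta=r\}$ is nonnegative. Letting $\varepsilon\to0$ gives
\begin{equation}\label{Linear}
\int_{\Omega^r}wm\,B(t,x,w,s)q\cdot\nabla\phi\ge\int_{\Omega^r}\Big(\frac\nu8\phi Q+\frac{c_0}rmw^2\Big)-\Lambda M\int_{\partial\Omega}w^2 .
\end{equation}

\emph{Step 3: the nonlinear remainder.} Let $R=F-B(t,x,w,s)q$. We claim that
\begin{equation}\label{Remainder}
sm\,(|R|-\Lambda y)\le\frac\nu2\psi|q|^2+\frac\nu8Q .
\end{equation}
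There are three cases.
\begin{itemize}
\item Suppose $s\le s_0$. Then $B=A_0$, and by \eqref{H3} the left side is at most $s_0\Lambda m|q|^2\le\frac\nu2\psi|q|^2$.
\item Suppose that $s_0<s\le K^2$, or that $s>K^2$ and $|q|\ge\sqrt s$. In the first situation $\vartheta=1$ and $|B-A_1|\le2\Lambda$. In the second, $B=A_1$ and $\bar\omega(|q|)\le\vartheta^{1/2}$. In both, \eqref{H4} gives $|R|-\Lambda y\le3\Lambda\vartheta^{1/2}|q|$. By \eqref{Key} and the choice of $K$,
\[
3\Lambda sm\,\vartheta^{1/2}|q|\le3\Lambda\sqrt{8/K}\,\sqrt{\psi Q}\,|q|=\frac\nu2\sqrt{\psi Q}\,|q|\le\frac\nu2\psi|q|^2+\frac\nu8Q .
\]
\item Suppose $s>K^2$ and $|q|<\sqrt s$. Then $B=A_1$. By \eqref{H4} and \eqref{Key}, the left side is at most $\Lambda s^{3/2}m\le8\Lambda Q/K\le\frac\nu8Q$.
\end{itemize}
This proves \eqref{Remainder}. Multiplying by $\phi$, we get on $\Omega^r$
\begin{equation}\label{Remainder2}
|wm\,R\cdot\nabla\phi|\le\frac\nu2\phi\psi|q|^2+\frac\nu8\phi Q+\Lambda m|w|y .
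\end{equation}

\emph{Step 4: conclusion.} By \eqref{H2} and \eqref{Psi}, $\Psi_zF\cdot q\ge\nu\phi\psi|q|^2-2\Lambda\phi\psi y^2$. Insert this, \eqref{H1}, \eqref{Linear} and \eqref{Remainder2} into \eqref{Identity}. The terms containing $Q$ cancel, and
\begin{multline*}
\frac d{dt}\int_\Omega P+\frac\nu2\int_\Omega\phi\psi|q|^2+\frac{c_0}r\int_{\Omega^r}mw^2\le\Lambda M\int_{\partial\Omega}w^2+\Lambda\int_{\Omega^r}m|w|y\\
+\int_\Omega\phi\psi\Big(2\Lambda y^2+|w|\,(h+\Lambda|q|+\Lambda y)\Big).
\end{multline*}
If $r_0$ is small, Young's inequality and \eqref{Psi} give
\begin{gather*}
\Lambda m|w|y\le\frac{c_0}{2r}mw^2+CMr\bar\kappa^2,\qquad\phi\psi y^2\le CP+CMr\bar\kappa^2,\\
\Lambda\phi\psi|w||q|\le\frac\nu4\phi\psi|q|^2+CP .
\end{gather*}
Consequently, with $C$ independent of $M$ and $r$,
\[
\frac d{dt}\int_\Omega P+\frac\nu4\int_\Omega\phi|q|^2+\frac{c_0}{2r}\int_{\Omega^r}w^2\le C\int_\Omega P+CM\Big(\int_{\partial\Omega}w^2+\int_\Omega(r\bar\kappa^2+\phi h|w|)\Big).
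\]
Gronwall's inequality and $\frac13\phi w^2\le P\le\frac12M\phi w^2$ finish the proof.
\end{proof}

\subsection{Convergence and the error bound}

\begin{proof}[Proof of Theorem \ref{T:Conv}]
\emph{Step 1: uniform bounds.} We may assume $J(f^n)\le1$. Let $\alpha^n$ and $\gamma^n$ denote $\alpha$ and $\gamma$ evaluated at $(t,x,f^n,\nabla f^n)$. We apply Proposition \ref{P:Main} with
\begin{gather*}
w=f^n-g,\qquad F=\alpha^n,\qquad A_0=A_1=A(t,x,g+z),\\
\bar\omega=\min(1,\omega),\qquad\bar\kappa=1+\kappa+\lambda,\qquad h=|\G[f^n]|+\lambda|\nabla w| .
\end{gather*}
After a change of the constants $\nu,\Lambda$ that does not depend on $n$, Condition \ref{C:Basic} gives \eqref{H1} and \eqref{H2}. Condition \ref{C:Omega} and the Lipschitz continuity of $s\omega(s)$ give \eqref{H4}. Then \eqref{H3} follows from $|q|\le|q|^2+1\le|q|^2+y$.

By H\"older's inequality and \eqref{Emb1},
\[
\int_I\!\int_\Omega\phi h|w|\le(rT)^{1/2}\E_r(w;I)^{1/2}+C\norm{\lambda}_{L^{d+2}(I\times\Omega)}\E_r(w;I).
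\]
Divide $[0,T]$ into finitely many intervals, independent of $n$ and $r$, on which the norm of $\lambda$ is small enough for the last term to be absorbed. On each of them,
\[
\E_r(w;I)\le C\Big(\int_\Omega\phi\,w(t_0,\cdot)^2+J(f^n)+r\Big).
\]
Since $\int\phi\,w(0,\cdot)^2\le Cr$, iteration gives
\begin{equation}\label{Uniform}
\E_r(f^n-g)\le C\,(J(f^n)+r)\qquad\text{for all }n\text{ and all }r\le r_0 .
\end{equation}
Take $r=r_0$ and apply Lemma \ref{L:Embed}. The sequence is bounded in $L^{\rho_*}(\Omega_T)$. For smooth $\Omega'\Subset\Omega$ it is also bounded in $L^2(0,T;H^1(\Omega'))$ and in $L^\ell(\Omega'_T)$, where $\Omega'_T=(0,T)\times\Omega'$. Now \eqref{Emb2} and \eqref{Uniform} give
\begin{equation}\label{Tail}
\int_0^T\!\int_{\Omega^r}|f^n-g|^{\rho_*}\le C\,(J(f^n)+r).
\end{equation}

\emph{Step 2: compactness.} Let $\ell'\in(1,2)$ be the conjugate exponent of $\ell$. The sequence $\alpha^n$ is bounded in $L^2(\Omega'_T)$, and $\gamma^n$ is bounded in $L^{\ell'}(\Omega'_T)$. Hence $\partial_tf^n$ is bounded in $L^1(0,T;W^{-1,\ell'}(\Omega'))$. By \cite[Corollary 4]{Simon}, this bound and the bound in $L^2(0,T;H^1(\Omega'))$ imply precompactness in $L^2(\Omega'_T)$.

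From any subsequence we can thus extract one such that, for every $\Omega'$,
\begin{gather*}
f^n\to u\ \text{ a.e.\ and in }L^2(\Omega'_T),\qquad\nabla f^n\rightharpoonup\nabla u\ \text{ in }L^2(\Omega'_T),\\
\alpha^n\rightharpoonup\bar\alpha\ \text{ in }L^2(\Omega'_T),\qquad\gamma^n\rightharpoonup\bar\gamma\ \text{ in }L^{\ell'}(\Omega'_T).
\end{gather*}
Since $\rho_*<\ell$, we have $f^n\to u$ in $L^{\rho_*}(\Omega'_T)$. By \eqref{Tail} and Fatou's lemma, $f^n\to u$ in $L^{\rho_*}(\Omega_T)$.

Let $n\to\infty$ in \eqref{Uniform} and divide by $r$. By lower semicontinuity,
\[
\operatorname*{ess\,sup}_t\int_{\Omega\setminus\Omega^r}|u-g|^2+\int_0^T\!\int_{\Omega\setminus\Omega^r}|\nabla(u-g)|^2+\frac1{r^2}\int_0^T\!\int_{\Omega^r}|u-g|^2\le C
\]
for all $r\le r_0$. So $u\in L^\infty(0,T;L^2(\Omega))\cap L^2(0,T;H^1(\Omega))$. Letting $r\to0$ in the trace inequality $\int_{\partial\Omega}v^2\le C\int_{\Omega^r}(r^{-1}v^2+r|\nabla v|^2)$ shows that $u-g$ has zero trace. Also, \eqref{Weak} holds with $\bar\alpha,\bar\gamma$ in place of $\alpha,\gamma$.

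\emph{Step 3: identification of the limit.} Let $z^n=f^n-u$ and $\xi\in C_c^\infty(\Omega')$. The function $\xi z^n$ lies in $L^2(0,T;H^1_0(\Omega))\cap L^\ell(\Omega_T)$, and its time derivative lies in the dual of this space. It is therefore continuous in $L^2(\Omega)$ and satisfies the energy identity; see \cite[Chapter 2]{Lions}. This gives
\begin{multline*}
\iint\xi^2(\alpha^n-\bar\alpha)\cdot\nabla z^n\le\frac12\int_\Omega\xi^2|f^n(0,\cdot)-u_0|^2\\
+\iint\Big(\xi^2(\G[f^n]-\gamma^n+\bar\gamma)-2\xi(\alpha^n-\bar\alpha)\cdot\nabla\xi\Big)z^n .
\end{multline*}
On $\Omega'_T$ we have $z^n\to0$ in $L^2$ and $z^n\rightharpoonup0$ in $L^\ell$. We also have $\lambda z^n\to0$ in $L^2$, as one sees by splitting $\lambda$ into a bounded part and a part that is small in $L^{d+2}$. By the growth bound on $\gamma$, the right side tends to zero.

By Vitali's theorem, $\alpha(t,x,f^n,\nabla u)$ converges strongly in $L^2(\Omega'_T)$. Since $\nabla z^n\rightharpoonup0$, the nonnegative functions
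\[
\Delta_n=\big(\alpha(t,x,f^n,\nabla f^n)-\alpha(t,x,f^n,\nabla u)\big)\cdot(\nabla f^n-\nabla u)
\]
satisfy $\iint\xi^2\Delta_n\to0$. As $\xi$ and $\Omega'$ are arbitrary, $\Delta_n\to0$ in each $L^1(\Omega'_T)$, and almost everywhere along a further subsequence. Coercivity and the growth bound give
\begin{equation}\label{UI}
\tfrac\nu2|\nabla f^n|^2\le\Delta_n+C(\kappa^2+|f^n|^2+|\nabla u|^2).
\end{equation}
So $\nabla f^n$ is bounded at almost every point, and by strict monotonicity its only limit point there is $\nabla u$. By \eqref{UI} and Vitali's theorem, $\nabla f^n\to\nabla u$ in $L^2(\Omega'_T)$. Hence $\bar\alpha=\alpha(t,x,u,\nabla u)$ and $\bar\gamma=\gamma(t,x,u,\nabla u)$, and $u$ is a weak solution.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:Rate}]
Suppressing $(t,x)$, define
\[
\mathcal F(z,q)=\alpha(u+z,\nabla u+q)-\alpha(u,\nabla u),\qquad A_0=D_p\alpha(u,\nabla u),\qquad A_1(z)=A(u+z).
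\]
We check the hypotheses of Proposition \ref{P:Main} for $w=f-u$, $F=\mathcal F(w,\nabla w)$, $h=|\G[f]|$ and $\bar\kappa=0$, with constants independent of $f$. The matrices $A_0,A_1$ have the required properties.

Use local Lipschitz continuity when $|z|+|q|\le1$, and the growth bounds otherwise, to get
\begin{equation}\label{Lip}
|\mathcal F(z,q)|+|\gamma(u+z,\nabla u+q)-\gamma(u,\nabla u)|\le C(|z|+|q|).
\end{equation}
This gives \eqref{H1}. It also gives \eqref{H3} when $|z|+|q|>1$, since then $|q|\le|z|+2|q|^2$. When $|z|+|q|\le1$, \eqref{H3} follows from Taylor's formula.

For \eqref{H2}, coercivity and growth give $\mathcal F(z,q)\cdot q\ge\frac\nu2|q|^2-C(1+z^2)$. This suffices when $|q|\ge q_0$, for a large constant $q_0$. When $|q|\le q_0$, positivity of $D_p\alpha$ on compact sets gives $\mathcal F(0,q)\cdot q\ge c|q|^2$. In this range we also have $|\mathcal F(z,q)-\mathcal F(0,q)|\le C|z|$, by local Lipschitz continuity for $|z|\le1$ and by \eqref{Lip} for $|z|>1$. Young's inequality now gives \eqref{H2}.

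By Condition \ref{C:Omega} and the Lipschitz continuity of $s\omega(s)$,
\[
|\mathcal F(z,q)-A_1(z)q|\le\omega(|q|)|q|+C(1+|z|).
\]
Also $|\nabla w|\le L':=L+\sup|\nabla u|$. Together with \eqref{Lip}, this proves \eqref{H4} for
\[
\bar\omega(s)=\min\{1,\omega(s)+1/s\}\quad(s\le L'),\qquad\bar\omega(s)=0\quad(s>L').
\]
For this function, $\mathcal D\le2\int_1^{1+L}\omega(s)^2ds/s+C$.

Proposition \ref{P:Main} with $r=r_0$ yields
\[
\E_{r_0}(w)\le Ce^{C\mathcal D}\big(J(f)+J(f)^{1/2}\E_{r_0}(w)^{1/2}\big).
\]
Hence $\E_{r_0}(w)\le Ce^{C\mathcal D}J(f)$, with a larger $C$. Now \eqref{Rate} follows from \eqref{Emb3} and $\phi\ge c\delta$.
\end{proof}

\subsection{The counterexamples}

\begin{proof}[Proof of Theorem \ref{T:Fail}]
\emph{Step 1: the equation.} Multiplying $\omega$ by a small constant, we may assume $\omega(0)\le\epsilon$. Extend $s\omega(s)$ by zero to $s<0$. Let $b$ be its convolution with a smooth probability density $\varrho$ supported in $[1,2]$. Then $b$ is smooth and vanishes for $s\le1$, and
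\begin{equation}\label{b}
0\le b'\le\epsilon,\qquad b(s)\le s\omega(s)\ \ (s\ge0),\qquad b(s)\ge\tfrac12s\omega(s)\ \ (s\ge4).
\end{equation}
Fix a unit vector $\mathbf e$ and set
\[
\alpha(p)=p-b(|p|)\,\mathbf e .
\]
This flux has the stated bounds. It is strongly monotone, so weak solutions are unique.

Let $\Gamma\in C^\infty([0,T])$ vanish near $t=0$. Denote by $v[\Gamma]$ the solution of $\partial_tv=\dv\alpha(\nabla v)$ with $v(0,\cdot)=0$ and $v=\Gamma(t)$ on $\partial\Omega_T$. The matrix $D\alpha$ is smooth, bounded and uniformly positive definite, and the data are compatible to all orders. So a classical solution exists by \cite[Chapter V, Theorem 6.1]{LSU}, and it lies in $C^\infty(\bar\Omega_T)$ by the Schauder theory in \cite[Chapter IV]{LSU}. Solutions obey the comparison principle, and adding a constant to a solution of the equation gives a solution. Moreover
\begin{equation}\label{Grad}
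\sup|\nabla v[\Gamma]|\le C\sup|\Gamma'| .
\end{equation}
To see this, let $\mathcal L=\partial_t-\sum_{i,j}\partial_{p_j}\alpha_i(\nabla v)\partial_{ij}$. Then $\mathcal L(v-\Gamma)=-\Gamma'$, and $v-\Gamma$ vanishes on the parabolic boundary. At any point of $\partial\Omega$ take an exterior tangent ball with center $x'$ and fixed radius $R_0$. For large fixed $k$ and $C$, the barrier $C(R_0^{-k}-|x-x'|^{-k})$ is nonnegative, vanishes at that point, and is mapped by $\mathcal L$ to a function that is at least $1$. This proves \eqref{Grad} on the boundary. Each $\partial_iv$ solves $\partial_tW=\dv(D\alpha(\nabla v)\nabla W)$, so the maximum principle proves \eqref{Grad} everywhere.

\emph{Step 2: the boundary values.} Let $\omega_k=\omega(2^k)$, and for $N\ge1$ put
\[
S=\sum_{k=1}^N\omega_k^2,\qquad a_k=\frac{\omega_k}{S},\qquad G(t)=\sum_{k=1}^Na_k\cos(4^kt).
\]
Since \eqref{Dini} fails, $S\to\infty$ as $N\to\infty$. Below, $N$ is large, $S\ge1$, and constants do not depend on $N$. We have
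\begin{equation}\label{ak}
\sum_ka_k\omega_k=1,\qquad\sum_ka_k^2=\frac1S,\qquad a_k\le\frac1S,\qquad a_j\le2^{k-j}a_k\ \ (j\le k).
\end{equation}
Fix a smooth $\chi:[0,T]\to[0,1]$ that vanishes near $0$ and equals $1$ on $[T/4,T]$. Let $v=v_N=v[\chi G]$.

For $|y|\le1$ we have $e^{\tau y}\le\cosh\tau+y\sinh\tau$. A nonempty product of distinct functions $\cos(4^kt)$ has mean zero over $[0,2\pi]$. Hence, for all real $\tau$,
\begin{equation}\label{Exp}
\int_0^Te^{\tau G}\,dt\le C\prod_k\cosh(\tau a_k)\le Ce^{\tau^2/(2S)} .
\end{equation}
Taking $\tau=\pm\sqrt S$ gives
\begin{equation}\label{Small}
\norm{G}_{L^q(0,T)}\le C_qS^{-1/2}\to0\qquad\text{for every }q<\infty .
\end{equation}

\emph{Step 3: $v_N$ is bounded.} If $\inf\omega>0$, then $|v|\le\sum_ka_k\le1/\inf\omega$ by the maximum principle and \eqref{ak}. In general, let $\beta\ge1$ and $V^\pm=v[\pm\chi e^{S(\pm G-\beta)}]$. Since $y\le e^{Sy}$ for all real $y$, comparison gives
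\[
V^--\beta\le v\le V^++\beta .
\]
By \eqref{Exp}, $J(V^\pm)\le Ce^{2S-2\beta S}$. We have $S|G|\le N$ and $S|G'|\le N4^N$. So \eqref{Grad} gives $1+\sup|\nabla V^\pm|\le CN(4e)^N\le2^{4N}$. Because $\omega$ is nonincreasing,
\[
\int_1^{2^{4N}}\omega(s)^2\,\frac{ds}s\le\sum_{k=0}^{4N-1}\omega_k^2\le1+4S .
\]
Theorem \ref{T:Rate} with $u=0$ yields $\norm{V^\pm}_{L^{\rho_*}(\Omega_T)}^2\le Ce^{(C-2\beta)S}$, with $C$ independent of $\beta$. Fixing $\beta$ large, we conclude that
\begin{equation}\label{Bounded}
\norm{v_N}_{L^{\rho_*}(\Omega_T)}\le C .
\end{equation}

\emph{Step 4: the nonlinear flux is controlled by $v_N$.} Let $x_0\in\partial\Omega$ minimize $\mathbf e\cdot x$ over $\bar\Omega$. The inner normal at $x_0$ is $\mathbf e$. Choose $R>0$ such that $\delta$ is smooth and $\mathbf e\cdot\nabla\delta\ge\frac12$ on $\bar\Omega\cap B_{2R}(x_0)$. Put $U=\Omega\cap B_R(x_0)$ and $I=(T/4,7T/8)$.

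Testing the equation with $\delta^2v$ gives $\norm{\delta\nabla v}_{L^2(\Omega_T)}\le C\norm{v}_{L^2(\Omega_T)}$. Next test it with $\varphi=\delta\Theta$, where $0\le\Theta\in C_c^\infty((0,T)\times B_{2R}(x_0))$ equals $1$ on $I\times U$. With $\partial_n$ the outer normal derivative,
\[
\iint_{\Omega_T}b(|\nabla v|)\,\mathbf e\cdot\nabla\varphi=-\iint_{\Omega_T}v\,(\partial_t\varphi+\Delta\varphi)+\iint_{\partial\Omega_T}\chi G\,\partial_n\varphi .
\]
Since $\mathbf e\cdot\nabla\varphi\ge\frac12\Theta-C\delta$ and $0\le b(s)\le s$, it follows that
\begin{equation}\label{Upper}
\int_I\!\int_Ub(|\nabla v|)\le C\big(\norm{v}_{L^2(\Omega_T)}+\norm{G}_{L^2(0,T)}\big).
\end{equation}
We now show that the left side stays away from zero.

\emph{Step 5: one scale.} Call $k\le N$ \emph{good} if $a_k\ge2^{-k/4}$. The other indices contribute at most $\sum_{k\ge1}\min(S^{-1},2^{-k/4})$ to $\sum_ka_k\omega_k$, and this tends to zero. So
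\begin{equation}\label{Good}
\sum_{k\text{ good}}a_k\omega_k\ge\tfrac12 .
\end{equation}
Fix a good $k$ and write $a=a_k$, $r=2^{-k}$. Then $r^{1/4}\le a\le1/S$. Thus $r$ and $r/a$ tend to zero as $N\to\infty$, uniformly over good $k$. Constants below do not depend on $k$.

For $T/4<t<3T/4$ define
\[
D(t,x)=v(t+\pi r^2,x)-v(t,x).
\]
Then $\partial_tD=\dv F$, where $F$ is the corresponding difference of fluxes and $|F-\nabla D|\le\frac12|\nabla D|$. By \eqref{Bounded}, $\norm{D}_{L^2}\le C$. The shift $\pi r^2$ is a period of $\cos(4^jt)$ for every $j>k$. All finer scales therefore cancel on the boundary, where $D$ equals
\[
\Gamma(t)=-2a\cos(t/r^2)+\sum_{j<k}a_j\big(\cos(4^jt+\pi4^{j-k})-\cos(4^jt)\big).
\]
By \eqref{ak}, the $j$th summand is a sinusoid of frequency $4^j$ and amplitude at most $\pi2^{j-k}a$. Fix a nonzero $\zeta\in C_c^\infty((T/4,3T/4))$ with $0\le\zeta\le1$. Summing over $j$, and integrating by parts for the second statement, we get
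\begin{equation}\label{Gamma}
|\Gamma|+r^2|\Gamma'|\le Ca,\qquad\int\Gamma\,\zeta\cos(t/r^2)\,dt=-a\int\zeta\,dt+O(ar^2).
\end{equation}

We claim that
\begin{equation}\label{Two}
\norm{\zeta\nabla D}_{L^2}\le Car^{-1/2},\qquad\mathcal Y:=\int\!\int_{U\cap\Omega^r}\zeta|\nabla D|\,dx\,dt\ge ca .
\end{equation}
For the first bound, let $E=\Gamma(t)(1-\delta/r)_+$ and $Y=D-E$. Then $Y$ vanishes on $\partial\Omega$, and testing with $\zeta^2Y$ gives
\[
\iint\zeta^2F\cdot\nabla D=\iint\zeta^2F\cdot\nabla E+\iint\zeta\zeta'Y^2-\iint\zeta^2Y\,\partial_tE .
\]
By \eqref{Gamma}, $\norm{\nabla E}_{L^2}+r\norm{\partial_tE}_{L^2}\le Car^{-1/2}$. The function $E$ vanishes outside $\Omega^r$, and $\norm{Y}_{L^2(\Omega^r)}\le Cr\norm{\nabla Y}_{L^2(\Omega^r)}$ for each $t$. Hence
\[
\tfrac12\norm{\zeta\nabla D}_{L^2}^2\le Car^{-1/2}\norm{\zeta\nabla D}_{L^2}+Ca^2/r+C .
\]
As $a^2/r\ge1$, the first bound follows.

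For the second, fix $0\le\xi\in C_c^\infty(B_{R/2}(x_0))$ equal to $1$ near $x_0$. Put $\xi_r=r^{-1}\xi\,\varrho(2\delta/r)$, so that $\int_\Omega\xi_r\ge c$. Test with $\varphi=r^2\zeta(t)\sin(t/r^2)\,\xi_r(x)$. Since $|\nabla\varphi|\le C\zeta\mathbf 1_{U\cap\Omega^r}$, we have $|\iint D\,\partial_t\varphi|\le C\mathcal Y$. The part of $\partial_t\varphi$ containing $\zeta'$ is $O(r)$. Therefore
\[
\Big|\iint D\,\zeta\cos(t/r^2)\,\xi_r\Big|\le C\mathcal Y+Cr .
\]
For small $r$, the normal segments from $\partial\Omega$ to the support of $\xi_r$ stay in $B_R(x_0)$. Integration along them gives $\iint\zeta\xi_r|D-\Gamma|\le C\mathcal Y$. So we may replace $D$ by $\Gamma$ in the last display, and \eqref{Gamma} yields $ca\le C\mathcal Y+Cr$. Since $r/a\to0$, \eqref{Two} is proved.

\emph{Step 6: summing the scales.} For $0<\eta<1$ let $Z$ be the set of points of $\operatorname{supp}\zeta\times(U\cap\Omega^r)$ at which $\delta>\eta r$ and $|\nabla D|\ge2\eta a/r$. The points with $|\nabla D|<2\eta a/r$ contribute at most $C\eta a$ to $\mathcal Y$. On $\{\delta\le\eta r\}$ and on $Z$ we use the Cauchy--Schwarz inequality and \eqref{Two}. This gives
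\[
ca\le\mathcal Y\le C\eta a+C\eta^{1/2}a+Ca\,(|Z|/r)^{1/2}.
\]
Fix $\eta$ small, independently of $k$ and $N$. Then $|Z|\ge cr$.

If $(t,x)\in Z$, then $|\nabla v|\ge\eta a/r$ at $(t,x)$ or at $(t+\pi r^2,x)$. So the set
\[
W_k=\{(t,x)\in I\times U:\ \eta r<\delta<r,\ |\nabla v|\ge\eta a/r\}
\]
has measure at least $|Z|/2\ge cr$. For large $N$ we have $4\le\eta a/r\le2^k$. By \eqref{b}, $b(|\nabla v|)\ge\eta a\omega_k/(2r)$ on $W_k$, and hence
\[
\iint_{W_k}b(|\nabla v|)\ge c\,a_k\omega_k .
\]
Each point lies in at most $1+\log_2(1/\eta)$ of the sets $W_k$. Summing over good $k$ and using \eqref{Good}, we get $\int_I\int_Ub(|\nabla v|)\ge c$. By \eqref{Upper} and \eqref{Small}, $\norm{v_N}_{L^2(\Omega_T)}\ge c$ for large $N$. Since $\rho_*>2$, interpolation with \eqref{Bounded} gives $\norm{v_N}_{L^1(\Omega_T)}\ge c$.

\emph{Step 7: networks.} Each $v_N$ extends to a $C^2$ function on $\R^{1+d}$. So there is a network $f_N$, of some width $n_N$, with $|f_N-v_N|+|\G[f_N]|\le1/N$ on $\bar\Omega_T$. The classes $\mathfrak C^n$ are nested, so we may take $n_N$ strictly increasing and put $f^n=f_N$ for $n_N\le n<n_{N+1}$. For the finitely many remaining $n$, put $f^n=0$. Then (a) follows from \eqref{Small}, (b) from Step 3, and (c) from Step 6.
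\end{proof}

\begin{proof}[Proof of Proposition \ref{P:Sharp}]
Let $\Phi(t,x)$ be the heat kernel, extended by zero to $t\le0$. It satisfies $\Phi\le C(|x|+\sqrt t)^{-d}$ for $t>0$. Fix $x_0\in\partial\Omega$, let $x_r$ be the point at a small distance $r$ from $x_0$ along the outer normal, and set $v_r(t,x)=\Phi(t-T/2,x-x_r)$.

This function is smooth near $\bar\Omega_T$, solves the heat equation, and vanishes at $t=0$. On $\partial\Omega$ we have $|x-x_r|\ge(r+|x-x_0|)/3$. Integration gives $J(v_r)\le Cr^{1-d}\log(1/r)$, where the logarithm is needed only for $d=1$. On the other hand, $v_r\ge cr^{-d}$ when $r^2\le t-T/2\le2r^2$ and $x\in\Omega\cap B_r(x_0)$. Hence, for $\rho>\rho_*$,
\[
\frac{\norm{v_r}_{L^\rho(\Omega_T)}}{J(v_r)^{1/2}}\ge\frac{c\,r^{(d+2)/\rho-(d+1)/2}}{\sqrt{\log(1/r)}}\longrightarrow\infty\qquad(r\to0).
\]
Here $J$ is homogeneous of degree two. Multiplying $v_r$ by suitable constants and approximating in $C^2$ by networks proves the first claim. For the second, take $f^n=f/n$, where $f$ is a fixed network with $J(f)>0$.
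\end{proof}

\end{document}
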